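# Optimal Cover Traffic for Stadium Mixnets of Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Stadium messaging system of Tyagi et al. hides who talks to whom by routing messages and Poisson noise through two layers of $m$ mixchains. Its privacy theorem leaves open how much noise is necessary, and how much further layers would save. We answer both questions up to constant factors. With $d+1$ layers, the least expected number of noise messages per round that gives $(\epsilon,\delta)$-differential privacy over $k$ rounds is

$$\Theta\Big(\sqrt k+m\,k^{1/(d+2)}+m\cdot\min\big\{(mk)^{1/(2d)},\ \sqrt m\,(mk)^{1/(4d)}\big\}\Big)$$

for all $m$ and $k$, when $d$, $\epsilon\in(0,3]$ and $\delta\in(0,1/2]$ are fixed. We use the model of Stadium's analysis: chains are ideal shuffles, input chains are public, later hops are uniformly random, the protected user's partners are honest, and the adversary sees all link volumes and dead-drop counts. The upper bound uses explicit negative binomial noise. The lower bound holds for all noise generated independently of the users, however it is correlated across links, layers and rounds.

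**Keywords:** anonymous communication, differential privacy, parallel mixnet, cover traffic

## 1 INTRODUCTION

Encryption conceals what users say, but traffic patterns can still reveal whom they say it to. Vuvuzela [18] protects these patterns by adding noise messages and sending all traffic through one chain of servers. Stadium [17] divides the work among $m$ chains, at the price of exposing the volume on each of the $m^2$ links between them. Stadium's main result, its Theorems 8.1, 8.2 and 8.4 together with its Appendix B.5, is that Poisson noise makes this two-layer network differentially private.

That result has two limitations. Poisson noise needs $\Omega(k)$ messages per round to protect $k$ rounds (§4.3), whereas a single chain can manage with about $\sqrt k$. The result also covers only two layers. Deeper networks are known to mix messages at a geometric rate [10, 11]. However, a mixing rate does not determine how much noise is needed to hide two messages meeting at a dead-drop, and it does not rule out better noise distributions.

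This paper determines the trade-off between depth and noise. Define

$$\Phi_d(m,K)=\sqrt K+mK^{1/(d+2)}+m\cdot\min\big\{(mK)^{1/(2d)},\ \sqrt m\,(mK)^{1/(4d)}\big\}.$$

In the model of §2 and §3, with fixed depth and privacy parameters, the optimal noise volume for $d+1$ layers is $\Theta(\Phi_d(m,k))$. The three terms correspond to three attacks. The adversary can count conversations, correlate Alice's likely output chain with the dead-drop counts, or correlate Alice's likely output chain with Bob's.

Our contributions are the following.

- **A noise scheme for every depth.** It replaces Stadium's linear dependence on $k$ by a square root. For $k=m^2$, the optimal volume falls from order $m^{9/4}$ with two layers to $m^{7/4}$ with three and $m^{3/2}$ with four. Logarithmic depth gives $O((\sqrt k+m)\log^2(2mk))$.
- **An exact identity** that expresses a conversation as a small perturbation of independent noise counts. It treats all observable variables jointly.
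- **A matching lower bound at every fixed depth**, valid for arbitrarily correlated noise.

The results are asymptotic. We have not optimized constants, and we do not claim savings at Stadium's evaluated parameters. The lower bound concerns Stadium's uniform routing and does not cover all messaging protocols.

## 2 GOALS

### 2.1 Threat Model

Stadium assumes one honest server in every chain and uses verifiable processing to keep noise in the system. As in its privacy analysis, we therefore treat each chain as an ideal shuffle. The adversary's *view* consists of the observable variables of §3.2. We do not revisit the cryptography.

The adversary knows every user's input chain. It may also know the routes of all users other than the protected user, Alice, and her partners. Her partners keep their routes secret, as the analysis in [17, §8.2] also requires.

### 2.2 Privacy

An *input* specifies, for each of $k$ rounds, every user's input chain and a matching that says who talks to whom. Two inputs are *adjacent* if their input chains agree and, in every round, their matchings agree once Alice's conversation is deleted. Her activity may thus differ in all $k$ rounds.

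**Definition 2.1.** The system is $(\epsilon,\delta)$-private if, for all adjacent inputs $D,D'$ and every set $S$ of $k$-round views,
$$\Pr_D[S]\le e^\epsilon\Pr_{D'}[S]+\delta .$$

Our upper bounds also allow each round's inputs to be chosen after seeing earlier views. Our lower bound uses two users and a passive, non-adaptive adversary.

### 2.3 Scalability

A *noise scheme* is any distribution on the noise traffic of the $k$ rounds that is independent of the input and of the users' random choices. Its *cost* is the expected total number of noise messages divided by $k$. We write $N^*$ for the infimum cost of an $(\epsilon,\delta)$-private scheme.

## 3 DIFFERENTIALLY PRIVATE ROUTING

### 3.1 Routes

The network has layers $0,\dots,d$, each with $m$ chains. Stadium is the case $d=1$. *Hop* $t$ consists of the $m^2$ links from layer $t-1$ to layer $t$. A route visits one chain in each layer, starting at an input chain and ending at an output chain.

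Every user sends one message per round. An idle user chooses her chains in layers $1,\dots,d$ independently and uniformly, and accesses a dead-drop alone. Two partners choose a common uniform output chain, choose their intermediate chains independently and uniformly, and access the same dead-drop. Choices are fresh in every round. For $d=1$ these are the two instances compared in [17, Appendix B.5].

Noise consists of *singles* and *doubles*. A single is one message that accesses a dead-drop alone. A double is two messages that share an output chain and a dead-drop. A noise scheme may route them in any way.

### 3.2 Observable Variables

The adversary sees the volume $X(u,v)$ on each link $(u,v)$. It also sees the numbers $A_x$ and $B_x$ of dead-drops accessed once and twice at each output chain $x$. Since $A_x+2B_x=\sum_uX(u,x)$, we identify the view of a round with $(X,B)$.

### 3.3 Noise Generation

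Our scheme has an integer shape parameter $r\ge3$ and a scale parameter $\lambda\ge1$. A *pool of scale $s$* draws a size from the negative binomial distribution

$$p(n)=\binom{n+r-1}{n}\frac{s^n}{(1+s)^{n+r}},\qquad n\ge0,$$

whose mean is $rs$. It then sends that many independent items of its *type*. Routes are uniform apart from the constraint imposed by the type.

We use $2d$ *banks* of pools, two for each hop, and one group of dead-drop pools. All pools are independent and are redrawn every round.

| Group | Type | Number of pools | Scale |
|---|---|---|---|
| Each bank for hop $t$ | single through link $(u,v)$ | one per link of hop $t$ | $\lambda/m$ |
| | single through chain $u$ | one per chain of layers $t-1,t$ | $\lambda$ |
| | unconstrained single | one | $\lambda$ |
| Dead-drop pools | double at output chain $x$ | one per $x$ | $\lambda$ |
| | single at output chain $x$ | two per $x$ | $\lambda$ |
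| | unconstrained double | one | $m\lambda$ |
| | unconstrained single | two | $m\lambda$ |

*Table 1: Noise pools. Those in the first row are the link pools.*

Each bank sends at most $4rm\lambda$ messages in expectation, and the dead-drop pools send $8rm\lambda$. Hence

$$\text{cost}\le 8(d+1)\,r\,m\lambda. \tag{1}$$

By symmetry, all chains have the same expected noise load.

Negative binomial variables of equal scale add by adding their shapes, so servers can share the pools as they share Stadium's Poisson noise. Our analysis covers this only for the view of §3.2, which omits the volume that each server submits to each input chain. To cover those volumes too, each of the $\ell$ servers of one chain can generate a full copy of the noise, at $\ell$ times the cost. An honest server's submission volumes are then determined by $X$, the users' input chains and the other copies.

## 4 PRIVACY ANALYSIS

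This section states the results and explains the arguments. Complete proofs are in Appendices A and B. The letter $C$ denotes absolute constants.

**Theorem 4.1.** Let $d,m,k\ge1$, $0<\epsilon\le3$ and $0<\delta\le1/2$. In the model of §2 and §3:

1. $N^*\le C\,d^2\,\Phi_d\big(m,\ k/\delta^2\big)$.
2. $N^*\le C\,d\,\big(d+\ln(mk/\delta)\big)^2\,\Phi_d\big(m,\ k\ln(2/\delta)/\epsilon^2\big)$.
3. $N^*\ge c_d\,\Phi_d\big(m,\ k/(\epsilon^2+\delta)\big)$, where $c_d>0$ depends only on $d$.

The scheme of §3.3 achieves both upper bounds.

For $a\ge1$ we have $\Phi_d(m,aK)\le\sqrt a\,\Phi_d(m,K)$. Parts 1 and 3 therefore give $N^*=\Theta(\Phi_d(m,k))$ for fixed $d,\epsilon,\delta$. For fixed $d$ and any $\delta\le\epsilon^2$, parts 2 and 3 agree up to a factor polylogarithmic in $mk/\delta$.

Both directions pass through the same measure of leakage per round. For $\lambda\ge1$, put

$$g(\lambda)=\lambda+\frac{\lambda^2}{m},\qquad 
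\eta(\lambda)=\frac1{m\lambda}+\frac1{\lambda\,g(\lambda)^{d/2}}+\frac{\sqrt m}{g(\lambda)^{d}}. \tag{2}$$

We will use the inequalities $\lambda\le g\le2\lambda^2$ and $\lambda^2\le mg$, as well as $g(a\lambda)\ge a\,g(\lambda)$ for $a\ge1$.

**Lemma 4.2.** (a) If $K\ge1$ and $\lambda=\Phi_d(m,K)/m$, then $\lambda\ge(mK)^{1/(4d)}$ and $\eta(\lambda)\le3/\sqrt K$.

(b) If $K>0$, $\lambda\ge1$ and $\eta(\lambda)\le1/\sqrt K$, then $\Phi_d(m,K)\le5m\lambda$.

*Proof.* The three terms of $\eta$ are at most $1/\sqrt K$ exactly when, respectively,
$$K\le m^2\lambda^2,\qquad K\le\lambda^2g^d,\qquad mK\le g^{2d}.$$
Part (a) follows from the definition of $\Phi_d$ and $g\ge\max\{\lambda,\lambda^2/m\}$.

For (b), the first inequality gives $\sqrt K\le m\lambda$. The third, with $g\le2\max\{\lambda,\lambda^2/m\}$, bounds the minimum in $\Phi_d$ by $2\lambda$. It remains to show $K\le(2\lambda)^{d+2}$. If $\lambda\le m$, this follows from the second inequality. If $\lambda>m$ and $d\ge2$, it follows from the first. If $\lambda>m$ and $d=1$, the third gives $K\le4\lambda^4/m^3$, and multiplying by the first gives $K\le2\lambda^3$. □

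### 4.1 Hiding a Conversation

Consider one round with only Alice and Bob, who enter at chains $i$ and $j$. Let $T$ and $T_0$ be the laws of the view when they talk and when both are idle. Let $P$ be the law of the pool sizes. Let $\mathcal K$ be the random map that takes pool sizes, routes the noise, adds an idle Alice and Bob, and outputs the view. Thus $T_0=\mathcal KP$.

When two routes meet at a chain, exchanging their continuations leaves the view unchanged. Alice's route can therefore be cut into pieces that are attributed to different pools. Averaging over her choices cancels most of the resulting change in pool sizes, and three terms survive.

**Theorem 4.3.** There is a function $h$ of the pool sizes such that
$$\big\|T-\mathcal K\big((1+h)P\big)\big\|_1\le\delta_0:=6(d+1)4^{d+1}m\lambda^{-r}.$$
For an absolute constant $C_0\ge4$ and every $\lambda_0\ge1$, it satisfies the following.

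(a) If $\lambda\ge C_0\lambda_0$, then $\|h\|_{L^2(P)}\le\eta(\lambda_0)$.

(b) If $\lambda\ge C_0r\lambda_0$, $r\ge10\ln m$ and $\eta(\lambda_0)\le1$, then $P\big[|h|>\eta(\lambda_0)\big]\le30dm^2e^{-r/5}$.

### 4.2 Detecting a Conversation

Against independent noise, an adversary could count the paths that join Alice's input chain to Bob's. Correlated noise can overwhelm that count by concentrating on a few links or a few eigenvectors of the traffic matrix. We suppress the first effect by capping link volumes, and the second by using a resolvent in place of a matrix power. The resulting test works for each fixed realization of the noise.

**Theorem 4.4.** For every $d$ and $\kappa>0$ there is $c>0$ with the following property. For all $m\ge1$ and $\lambda\ge1$ there are a number $\gamma\ge c\,\eta(\lambda)$ and a real statistic $Y$ of the view and of $(i,j)$ such that, for every fixed noise traffic of at most $m\lambda$ messages,

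$$\frac\gamma2\le\mathbb E_{\rm talk}Y-\mathbb E_{\rm idle}Y\le2\gamma,$$
$$\mathbb E_{\rm talk}(Y-\gamma)^2\le1+\kappa\gamma^2,\qquad \mathbb E_{\rm idle}Y^2\le1+\kappa\gamma^2 .$$

The expectations are over independent uniform input chains $i,j$ and the two users' routes.

### 4.3 Noise Volumes

Fix $\epsilon$ and $\delta$. Under Stadium's noise with cost $N$, the total number of noise doubles over $k$ rounds is Poisson with variance at most $kN/2$. A conversation in every round raises the observed total by $k$, so Chebyshev's inequality forces $N=\Omega(k)$. No reanalysis of that noise can therefore reach the $\sqrt k$ dependence of Theorem 4.1.

Table 2 shows the effect of depth when $k=m^2$, the relation between Stadium's 100 chains and $10^4$ rounds. From seven layers on, the leading leak is the correlation between one route and the dead-drop counts.

| Layers $d+1$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
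|---|---|---|---|---|---|---|
| Order of $N^*$ | $m^{9/4}$ | $m^{7/4}$ | $m^{3/2}$ | $m^{11/8}$ | $m^{13/10}$ | $m^{1+2/(d+2)}$ |

*Table 2: Optimal noise per round for $k=m^2$ and fixed depth.*

For $k=m^a$, some fixed depth achieves the single-chain cost $\Theta(\sqrt k)$ if and only if $a>2$. For all $m$ and $k$, part 1 of Theorem 4.1 with $d=\lceil\log_2(2mk)\rceil$ gives cost $O((\sqrt k+m)\log^2(2mk))$.

## 5 RELATED WORK

**Private messaging.** The model and observable variables come from Stadium [17], which builds on Vuvuzela [18]. Karaoke [13] also uses several layers and noise on individual links. It changes the protocol so that dead-drop counts leak only when messages are lost. XRD [12] obtains cryptographic privacy by having each user send about $\sqrt m$ messages. Our lower bound applies to neither protocol. Numerical composition [14] sharpens the accounting for a given noise distribution, whereas we optimize over distributions.

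**Parallel mixnets.** Berman et al. [2] and Ando et al. [1] prove anonymity for random routing with polylogarithmically many hops. The closest mixing results are those of Goodrich and Mitzenmacher [10] and Ingo, Druschel and Garg [11]. They show that, with honest mixers, the variance of the posterior on a message's position shrinks per layer by about the load of a mixer. The term $\lambda$ in $g(\lambda)$ reflects their rate. The term $\lambda^2/m$ comes from our overdispersed link noise. Das et al. [5] prove bandwidth and latency lower bounds for a broader class of protocols. We know of no earlier work that gives matching noise bounds for this architecture at every depth.

**Non-negative noise.** Negative binomial noise for privacy appears in Ghazi et al. [8], Case et al. [4], and recently Feldman et al. [7]. The square-root saving for a single count is already known. Expressing a change of input through several independent noise components is an idea of Ghazi et al. [8, 9]. Our addition is the identity (3) for layered routes and its analysis.

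**Lower bound techniques.** Resolvent expansions are standard in random matrix theory, and Lemma B.2 is an elementary relative of the graph-sum bounds of Mingo and Speicher [15]. Correlating outputs with random inputs across rounds follows the pattern of fingerprinting arguments [3].

## 6 CONCLUSION

For fixed depth and privacy parameters, Stadium's architecture needs $\Theta(\Phi_d(m,k))$ noise messages per round, and independent negative binomial pools achieve this. The exact dependence on $d$ and $\delta$ remains open, as does the optimum over other topologies and routing rules.

## A PRIVACY PROOFS

### A.1 Negative Binomial Pools

For a pool of scale $s$ and size $Z$, with $p(-1)=0$, define

$$\rho^+=\frac{p(Z-1)}{p(Z)}=\frac{1+s}{s}\cdot\frac{Z}{Z+r-1},\qquad 
\rho^-=\frac{p(Z+1)}{p(Z)}=\frac{s}{1+s}\cdot\frac{Z+r}{Z+1}.$$

**Lemma A.1.** (a) $\mathbb E(\rho^\pm-1)^2\le5/s^2$.

(b) $\mathbb E\rho^+=1$ and $\operatorname{Var}\rho^+\le6/(s+s^2)$.

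(c) $\Pr[|\rho^+-1|>4/s]\le e^{-r/5}$. If $s\ge1$, then $\Pr[\max_\pm|\rho^\pm-1|>4/s]\le e^{-r/5}$.

*Proof.* The formulas give $|\rho^\pm-1|\le\max\{1/s,\ (r-1)/(Z+1)\}$. Writing $p_r$ for the distribution with shape $r$,
$$\frac{p_r(n)}{(n+1)(n+2)}=\frac{p_{r-2}(n+2)}{(r-1)(r-2)s^2}.$$
Hence $\mathbb E\big(\frac{r-1}{Z+1}\big)^2\le\frac{2(r-1)}{(r-2)s^2}\le4/s^2$, which proves (a).

Next, $\mathbb E\rho^+=\sum_np(n-1)=1$ and $0\le\rho^+\le1+1/s$. Thus $\operatorname{Var}\rho^+\le1/s$, and (b) follows with (a).

If $s\le1$, then $|\rho^+-1|\le1/s$ always. If $s\ge1$, failure in (c) requires $Z<rs/4$. This has probability at most
$$e^{r/4}\,\mathbb Ee^{-Z/s}=e^{r/4}\big(1+s(1-e^{-1/s})\big)^{-r}\le e^{r/4}(2-e^{-1})^{-r}\le e^{-r/5}.\qquad\square$$

### A.2 Splicing Routes

Attach a variable $z_{uv}$ to each link and a variable $y_x$ to each output chain. Identify a distribution on views $(X,B)$ with its generating function $\mathbb E[z^Xy^B]$. Adding independent traffic multiplies generating functions.

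For a chain $u$, let $f_u$ be the average of the link monomials of all routes from layer $0$ to $u$. Let $f'_u$ be the same average for routes from $u$ to layer $d$. The types of Table 1 have generating functions

$$q_{uv}=f_uz_{uv}f'_v,\quad q_u=f_uf'_u,\quad q_*=\frac1m\sum_uq_u,\quad J_x=q_x^2y_x,\quad J_*=\frac1m\sum_xJ_x .$$

The sum defining $q_*$ is over any one layer. Averaging $q_{uv}$ over $v$ gives $q_u$, and averaging it over $u$ gives $q_v$.

Define matrices for each hop $t$, and row vectors for each layer $t$, by
$$Q_t(u,v)=\frac{q_{uv}}{m\,q_u},\qquad \pi_t(v)=\frac{q_v}{m\,q_*},\qquad M_t=Q_t-\mathbf 1\pi_t .$$
Then $Q_t\mathbf 1=\mathbf 1$, $\pi_t\mathbf 1=1$ and $\pi_{t-1}Q_t=\pi_t$. Hence $M_t\mathbf 1=0$ and
$$M_1\cdots M_d=M_1Q_2\cdots Q_d=Q_1\cdots Q_d-\mathbf 1\pi_d .$$
Let $U$ and $V$ be rows $i$ and $j$ of this matrix. Each sums to zero.

Since $Q_t(u,v)=z_{uv}f'_v/(mf'_u)$, products along a route telescope. A uniform route from $i$ to $x$ therefore has generating function $mq_i(\pi_d(x)+U_x)$. Two idle users contribute $q_iq_j$, and a conversation contributes
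$$\mathrm{Talk}=m\,q_iq_j\sum_x(\pi_d(x)+U_x)(\pi_d(x)+V_x)\,y_x .$$
Expanding, and using $\sum_xU_x=\sum_xV_x=0$, gives

$$\frac{\mathrm{Talk}}{q_iq_j}-1=\Big(\frac{J_*}{q_*^2}-1\Big)+\sum_x(U_x+V_x)\Big(\frac{J_x}{q_xq_*}-1\Big)+m\sum_xU_xV_x\frac{J_x}{q_x^2}. \tag{3}$$

We now assign a pool to each occurrence of a type on the right of (3). Write $U$ and $V$ as rows of $M_1\cdots M_d$. The factor $M_t$ uses the first bank for hop $t$ in $U$, and the second bank in $V$. The remaining factors use the dead-drop pools, with two distinct pools for each square.

Replace each type by an indeterminate belonging to its pool. The result is a Laurent polynomial $\nu$, which we also regard as a signed measure on shifts of the pool sizes. Each term uses each pool at most once, and link pools occur only in numerators. The coefficients of an entry of $M_t$ have total absolute value $2/m$, so
$$\|1+\nu\|_1\le1+4\cdot2^d+4^d .$$

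Let $h$ be obtained from $\nu$ by substituting a pool's $\rho^+$ for its indeterminate, and its $\rho^-$ for the inverse. Then $(1+h)P$ is the restriction of the convolution $(1+\nu)*P$ to non-negative size vectors.

Let $P^\circ$ be $P$ restricted, without normalization, to the event that every non-link pool is nonempty. There are at most $6(d+1)m$ such pools, so
$$\theta:=\|P-P^\circ\|_1\le6(d+1)m\lambda^{-r}.$$
The measure $(1+\nu)*P^\circ$ is supported on non-negative vectors. By (3), its image under $\mathcal K$ is the measure on views produced by a conversation together with pool sizes from $P^\circ$. That measure is within $\theta$ of $T$ in $\ell_1$. It is also within $\|1+\nu\|_1\theta$ of $\mathcal K((1+h)P)$. Since $2+4\cdot2^d+4^d\le4^{d+1}$, the first assertion of Theorem 4.3 follows.

### A.3 Second Moment

We prove Theorem 4.3(a). Write $g=g(\lambda)$ and $g_0=g(\lambda_0)$. Hats denote the substituted matrices, and primes denote the second banks. By (3),

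$$h=h_*+e_i^{\mathsf T}\hat M_1\cdots\hat M_d\,a+e_j^{\mathsf T}\hat M'_1\cdots\hat M'_d\,a+m\,e_i^{\mathsf T}\hat M_1\cdots\hat M_d\operatorname{diag}(b)\,\hat M_d'^{\mathsf T}\cdots\hat M_1'^{\mathsf T}e_j. \tag{4}$$

Each of $1+h_*$, $1+a_x$ and $b_x$ is a product of three independent ratios from dead-drop pools. Lemma A.1(a) gives
$$\|h_*\|_{L^2}\le\frac C{m\lambda},\qquad \|a_x\|_{L^2}\le\frac C\lambda,\qquad\|b_x-1\|_{L^2}\le\frac C\lambda .$$

The $2d$ matrices are independent of one another and of $(a,b)$. Each has the form
$$\hat M(u,v)=\frac1m\big(\rho^-_uW_{uv}+F_{uv}\big),\qquad W_{uv}=\rho^+_{uv}-1,\quad F_{uv}=\rho^-_u-\rho^+_v\rho^-_* . \tag{5}$$
The $W_{uv}$ are centered, and independent of one another and of the non-link pools. Their variance is at most $6m/g$, by Lemma A.1(b) with $s=\lambda/m$. Also $\|\rho_u^-\|_{L^2}\le C$ and $\|F_{uv}\|_{L^2}\le C/\lambda$.

For a random vector $c$ independent of $\hat M$, put $[c]^2=\frac1m\sum_v\mathbb Ec_v^2$. Use orthogonality for the $W$ terms and the triangle inequality for the $F$ terms. Every coordinate of $\hat Mc$ or $\hat M^{\mathsf T}c$ then has $L^2$ norm at most
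$$C\Big(\frac1{\sqrt g}+\frac1\lambda\Big)[c]\le\frac{[c]}{2\sqrt{g_0}},$$
provided $C_0$ is large.

Apply this from right to left in (4), noting that $[e_j]=1/\sqrt m$. The first term has norm at most $1/(m\lambda_0)$. The next two together have norm at most $1/(\lambda_0g_0^{d/2})$. The last has norm at most $\sqrt m/g_0^d$. These sum to $\eta(\lambda_0)$. □

### A.4 Tail Bound

We prove Theorem 4.3(b) with Bernstein's inequality in Euclidean space, a consequence of [16, Theorem 3.4]. If $\xi_l$ are independent centered vectors with $\|\xi_l\|\le L$ and $\sum_l\mathbb E\|\xi_l\|^2\le\sigma^2$, then
$$\Pr\Big[\Big\|\sum_l\xi_l\Big\|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2\sigma^2+2Lt/3}\Big).$$
In particular, the sum has norm at most $C(\sigma\sqrt r+Lr)$ except with probability $2e^{-r}$.

Condition on the non-link pools, and suppose they all satisfy $|\rho^\pm-1|\le4/s$. For large $C_0$,
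$$|h_*|\le\frac1{m\lambda_0},\quad\|a\|_\infty\le\frac1{2\lambda_0},\quad\|b\|_\infty\le2,\quad\rho_u^-\le2,\quad|F_{uv}|\le\frac C\lambda .$$

Replace each $W_{uv}$ by $W_{uv}\mathbf 1\{|W_{uv}|\le4m/\lambda\}$. This changes it with probability at most $e^{-r/5}$. By Cauchy–Schwarz, the new mean has absolute value at most $(3m/\lambda)e^{-r/10}\le3/\lambda$. Moving this mean into $F$ restores the form (5), with independent centered $W_{uv}$ bounded by $8m/\lambda$ and of variance at most $6m/g$.

Fix a vector $c$. The random part of $\hat Mc$ is a sum of independent centered vectors, each of norm at most $C\|c\|_\infty/\lambda$. Its total variance is at most $C\|c\|^2/g$, and each coordinate has variance at most $C\|c\|^2/(mg)$. The $F$ part has coordinates at most $C\|c\|/(\lambda\sqrt m)$. Since $\lambda\ge C_0r\lambda_0$, except with probability $2(m+1)e^{-r}$ we have
$$\|\hat Mc\|\le\frac{\|c\|}{10\sqrt{g_0}},\qquad\|\hat Mc\|_\infty\le\frac1{10}\Big(\frac{\|c\|}{\sqrt{mg_0}}+\frac{\|c\|_\infty}{\lambda_0}\Big).$$
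The same holds for $\hat M^{\mathsf T}$.

Apply these bounds successively to independent matrices. By induction, using $1/\lambda_0\le\sqrt{2/g_0}$, the image of $c$ under $n$ matrices has sup norm at most
$$4^{-n}\Big(\frac{\|c\|}{\sqrt{mg_0^n}}+\frac{\|c\|_\infty}{\lambda_0^n}\Big).$$
Inserting $\operatorname{diag}(b)$ costs a factor of at most 2. The middle terms of (4) thus total at most $1/(\lambda_0g_0^{d/2})$. The last term is at most $2\cdot16^{-d}(\sqrt m\,g_0^{-d}+m\lambda_0^{-2d})$.

If $\lambda_0\le m$, then $m\lambda_0^{-2d}\le4^d(\sqrt m\,g_0^{-d})^2$. If $\lambda_0>m$, then $m\lambda_0^{-2d}\le2^dg_0^{-d}$. Since $\eta(\lambda_0)\le1$, in both cases the last term of (4) is at most $\sqrt m\,g_0^{-d}$.

We excluded one event for each pool and for each of $4d$ matrix–vector products. Their total probability is at most
$$\big(2dm^2+6(d+1)m\big)e^{-r/5}+8d(m+1)e^{-r}\le30dm^2e^{-r/5}.\qquad\square$$

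### A.5 Adjacent Inputs and Multiple Rounds

We prove parts 1 and 2 of Theorem 4.1. Adding the other users' independent traffic is post-processing. In each round, we may therefore compare both adjacent instances with the common instance in which Alice's conversation is deleted.

**Part 1.** Take $K=64k/\delta^2$, $\lambda_0=\Phi_d(m,K)/m$, $\lambda=C_0\lambda_0$ and $r=4d$. Lemma 4.2(a) and Theorem 4.3 give $\delta_0\le1/K$ and $\|h\|_{L^2}\le3/\sqrt K$.

Let $\bar h$ be the conditional expectation of $h$ given the idle view. Then $\mathcal K((1+h)P)=(1+\bar h)T_0$, so $\|T-(1+\bar h)_+T_0\|_1\le\delta_0$. Hence
$$\big\|\sqrt T-\sqrt{T_0}\big\|_2\le\sqrt{\delta_0}+\|\bar h\|_{L^2}\le4/\sqrt K .$$
Two adjacent one-round laws $T,T'$ are thus at distance at most $8/\sqrt K$ in this metric. Equivalently, their affinity $\sum\sqrt{TT'}$ is at least $1-32/K$.

This holds conditionally on every history, so the $k$-round affinity is at least $1-32k/K$. Total variation distance is at most $\sqrt{1-\text{affinity}^2}\le8\sqrt{k/K}=\delta$. The scheme is therefore $(0,\delta)$-private, and (1) gives its cost.

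**Part 2.** For a large absolute constant $C$, take
$$K=\frac{Ck\ln(2/\delta)}{\epsilon^2},\quad r=\Big\lceil C\Big(d+\ln\frac{mk}\delta\Big)\Big\rceil,\quad\lambda_0=\frac{\Phi_d(m,K)}m,\quad\lambda=C_0r\lambda_0 .$$
Then $\eta_0:=\eta(\lambda_0)\le3/\sqrt K\le1/10$. Replace $h$ by $h\mathbf 1\{|h|\le\eta_0\}$. Theorem 4.3 and Cauchy–Schwarz give, for every event $S$,
$$|T(S)-T_0(S)|\le\eta_0T_0(S)+\delta_1,\qquad\delta_1=\delta_0+\sqrt{30dm^2e^{-r/5}}\le\frac\delta{6k}.$$
Each round is therefore $(3\eta_0,3\delta_1)$-private.

The advanced composition theorem [6, Theorem 3.20] states that, for any $\delta''>0$, the adaptive composition of $k$ mechanisms that are $(\epsilon',\delta')$-private is
$$\Big(\epsilon'\sqrt{2k\ln(1/\delta'')}+k\epsilon'(e^{\epsilon'}-1),\ \ k\delta'+\delta''\Big)\text{-private}.$$
With $\delta''=\delta/2$ and $\epsilon\le3$, these parameters are at most $(\epsilon,\delta)$. Again (1) gives the cost. □

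## B LOWER BOUND PROOFS

### B.1 Preliminaries

Sections B.1–B.4 prove Theorem 4.4. Fix noise of at most $m\lambda$ messages. In these sections $(X,B)$ denotes the counts of the noise alone. Write $\eta_1,\eta_2,\eta_3$ for the three terms of (2), in order.

We use two constants, $\alpha\ge8d$ and $\Lambda$. The notation $O(\cdot)$ hides factors depending only on $d$. The notation $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in $m$, $\lambda$ and the noise, by choosing first $\alpha$ and then $\Lambda$ large.

If $\max\{\eta_2,\eta_3\}\le\Lambda\eta_1$, let $Y$ be the observed number of doubles divided by $m\lambda$, and let $\gamma=\eta_1$. All three requirements hold. From now on assume $\max\{\eta_2,\eta_3\}>\Lambda\eta_1$. Since $g\ge\lambda\ge1$, this implies $m^{3/2}>\Lambda$, so $1/m=o(1)$.

**Capping.** Put
$$\tau=\alpha(1+\lambda/m),\qquad R=\alpha\sqrt g,\qquad\chi(n)=(1-1/\tau)^n,\qquad\psi(n)=\tau(1-\chi(n)).$$
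Then $R^2=\alpha\tau\lambda\le\tau^2m$, and
$$\psi(n+1)-\psi(n)=\chi(n),\quad\psi(n)^2\le\tau n,\quad1-\chi(n)\le\frac n\tau,\quad|\chi(n+1)-\chi(n)|\le\frac1\tau .$$
Let $H$ be the symmetric matrix, indexed by all chains, with entry $\psi(X(u,v))/R$ for each link and zeros elsewhere. Its Frobenius norm satisfies $\|H\|_F^2\le2d\tau m\lambda/R^2=2dm/\alpha$.

**The resolvent.** Let $\iota=\sqrt{-1}$. Let $\Pi$ be the orthogonal projection onto vectors whose coordinates in layer $d-1$ sum to zero. For a real symmetric matrix $S$, define
$$\mathcal G(S)=\Pi\,(I-\iota\,\Pi S\Pi)^{-1}\Pi .$$
Its operator norm is at most 1, and for real symmetric $\Delta$,
$$\mathcal G(S+\Delta)-\mathcal G(S)=\iota\,\mathcal G(S)\,\Delta\,\mathcal G(S+\Delta). \tag{6}$$

Put $G=\mathcal G(H)$. Since $\mathcal G(0)=\Pi$, identity (6) gives $\|G-I\|_F\le\|H\|_F+1$. For a uniform chain $u$ in any layer and a uniform link $e$ in any hop, therefore,
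$$\mathbb E|G_{uu}-1|\le\sqrt{2d/\alpha}+m^{-1/2}=o(1),\qquad\mathbb E\big[1-\chi(X(e))\big]\le\frac\lambda{m\tau}=o(1). \tag{7}$$

**Adding the users.** Let Alice's route be $u_0=i,u_1,\dots,u_d$ and Bob's be $w_0=j,w_1,\dots,w_d$. Let $\Delta$ be the sum, over their $2d$ links $e$, of the symmetric matrix with entry $\chi_e/R$ at $e$, where $\chi_e=\chi(X(e))$.

The capped matrix of the actual view is $H+\Delta+\Delta'$. The correction $\Delta'$ is supported on links used by both users, and its entries have absolute value at most $1/(\tau R)$. The users share a link in a given hop with probability $m^{-2}$. The one exception is the last hop of a conversation, where the probability is $1/m$. Define
$$\tilde G=\mathcal G(H+\Delta),\qquad G'=\mathcal G(H+\Delta+\Delta').$$
The adversary can compute $G'$ from the view.

### B.2 Walks

The *template* is the graph whose vertices are the random variables $u_t,w_t$ and whose $2d$ edges are the users' hops. In a conversation, $u_d=w_d=x$ is a single vertex and the template is one path. For idle users it is two disjoint paths. In both cases the vertices are independent, and each is uniform on its layer.

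A *walk* of length $n$ from vertex $s$ to vertex $s'$ is any sequence of directed template edges $e_l=(p_l,q_l)$, $1\le l\le n$. Consecutive edges need not touch. Its *value* is
$$(\iota/R)^n\,G_{sp_1}\,\chi_{e_1}\,G_{q_1p_2}\cdots\chi_{e_n}\,G_{q_ns'},$$
and the empty walk has value $G_{ss'}$. Iterating (6) shows that $\tilde G_{ss'}$ is the sum of these values.

There are $(4d)^n$ walks of length $n$, and $R\ge8d$. Hence the series converges absolutely. For $n_0=O(d)$, the sum of $R^{-n}$ over walks of length at least $n_0$ is $O(R^{-n_0})$. The same expansion gives $G'$, if Bob's weight on a shared link is changed to $\chi(X(e)+1)$.

For a fixed vector $\zeta$ with $\|\zeta\|\le\beta\sqrt m$, the entries $(\tilde G\zeta)_s$ and $(G'\zeta)_s$ expand in *open walks*. Their last factor is $(G\zeta)_{q_n}$, with $q_0=s$. This factor has $L^2$ norm at most $\beta$.

A factor $G_{qp}$ is a *jump* if $q$ and $p$ are different template vertices. Rows and columns of $G$ have norm at most 1. Averaging $|G_{qp}|^2$ over either endpoint of a jump, with all other vertices fixed, thus gives at most $1/m$.

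**Lemma B.1.** The following hold for both $\tilde G$ and $G'$.

(a) If $s,s'$ are at template distance $\ell\le\infty$, the $(s,s')$ entry has $L^2$ norm $O(m^{-1/2}+R^{-\ell})$. The $s$ coordinate of the image of $\zeta$ has $L^2$ norm $O(\beta)$. Both bounds remain true if we condition on $u_{d-1}=w_{d-1}$ and identify these vertices.

(b) In the unconditioned template, if $\ell<\infty$, the unique walk of length $\ell$ from $s$ to $s'$ without jumps has value $(\iota/R)^\ell(1+\xi)$, where $\|\xi\|_{L^2}=o(1)$. We call it the *direct walk*.

*Proof.* A walk with a jump has $L^2$ norm at most $R^{-n}m^{-1/2}$. A walk without jumps has $n\ge\ell$. An open walk has $L^2$ norm at most $R^{-n}\beta$. Summing gives (a).

In (b), $1+\xi$ is a product of $O(1)$ factors of modulus at most 1. By (7) and $1/\tau=o(1)$, each is within $o(1)$ of 1 in $L^1$. Thus $\mathbb E|\xi|=o(1)$, and $|\xi|\le2$. □

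We also need cancellation in expectations. Form the graph consisting of a walk's edges together with $s$ and, unless the walk is open, $s'$. Its connected components are the walk's *blocks*. A *crossing* is a jump between different blocks.

**Lemma B.2.** In the expansion of $\tilde G$, the expected value of a walk of length $n$ has modulus at most

- $R^{-n}/m$, if it has at least two blocks;
- $R^{-n}/m^{3/2}$, if it has at least three blocks.

For an open walk with at least two blocks, the bound is $R^{-n}\beta/m$. These bounds are unchanged by an extra factor of modulus at most 1 that depends on one vertex of the walk.

*Proof.* Omit the factor $(\iota/R)^n$. Distinct blocks are independent, and each factor other than a crossing depends on one block only.

With exactly one crossing, the value is $F_1G_{qp}F_2$, where $F_1$ and $F_2$ depend on different blocks. Its expectation is
$$m^{-2}\sum_{q,p}\mathbb E[F_1\mid q]\,G_{qp}\,\mathbb E[F_2\mid p].$$
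Since $\|G\|\le1$, this has modulus at most $\|F_1\|_{L^2}\|F_2\|_{L^2}/m$. That is at most $1/m$, or $\beta/m$ for an open walk.

With at least two crossings, Cauchy–Schwarz applied to two of them gives $1/m$. For an open walk, first condition on $q_n$. Each crossing still has a free endpoint, so we obtain $\beta/m$.

Now suppose there are at least three blocks. Choose two crossings that join different pairs of blocks. One has an endpoint that the other lacks, so their product has second moment at most $m^{-2}$. If there is a third crossing, Cauchy–Schwarz gives $m^{-3/2}$.

Otherwise the value is $F_1G_{qp}F_2G_{q'p'}F_3$, with three blocks visited in succession. Averaging $F_1G_{qp}$ over the first block gives a vector, indexed by $p$, of norm at most $m^{-1/2}$. Its mean absolute entry is at most $1/m$. Averaging over the third block contributes a further factor of at most $m^{-1/2}$. □

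Finally, consider a walk from $i$ to $j$, or an open walk from $i$, in the expansion of $\tilde G$. If it omits either user's last edge, then it does not involve that user's output chain. Its expectation is then the same for talking and idle users. Write
$$\mathbb D=\mathbb E_{\rm talk}-\mathbb E_{\rm idle}.$$
Only walks that use both last edges contribute to $\mathbb D$.

### B.3 Route to Route

Suppose $\eta_3\ge\eta_2$. Then $\eta_3>\Lambda\eta_1$, that is, $g^d<m^{3/2}\lambda/\Lambda$. Using $\lambda\le g$ and $\lambda\le\sqrt{mg}$, we get
$$R^{2d-2}=o(m^{3/2}),\qquad R^{2d-1}=o(m^2). \tag{8}$$
For a small constant $c=c(d)>0$, put
$$Y=c\sqrt m\,(-1)^d\operatorname{Re}G'_{ij},\qquad\gamma=c\sqrt m\,R^{-2d}=c\,\alpha^{-2d}\eta_3 .$$

**Second moments.** For idle users, Lemma B.1(a) gives $\|G'_{ij}\|_{L^2}=O(m^{-1/2})$. In a conversation, every walk other than the direct one has a jump or has length greater than $2d$. Hence
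$$\big\|G'_{ij}-(-1)^dR^{-2d}\big\|_{L^2}=O(m^{-1/2})+o(R^{-2d}).$$
For small $c$, this gives both second-moment bounds.

**Mean.** We classify the walks for $\tilde G_{ij}$ that use both last edges.

- *One block.* This occurs only in a conversation and requires $n\ge2d$. The direct walk contributes $(-1)^dR^{-2d}(1+o(1))$. The others contribute $O(R^{-2d}m^{-1/2}+R^{-2d-1})$.
- *Two blocks.* At least one user's entire route is used, together with the other's last edge, so $n\ge d+1$. By Lemma B.2, the total is $O(R^{-d-1}/m)$.
- *Three or more blocks.* Here $n\ge2$, and the total is $O(R^{-2}m^{-3/2})$.

By (8), every error term is $o(R^{-2d})$.

It remains to bound $G'_{ij}-\tilde G_{ij}=\iota(\tilde G\Delta'G')_{ij}$. Split $\Delta'$ by hops. Each hop whose link is shared with probability $m^{-2}$ contributes $O(1/(Rm^2))$ in expectation. For the last hop of a conversation, condition on $u_{d-1}=w_{d-1}$. Both ends of the shared link are at distance at least $d-1$ from $i$ and from $j$. By Lemma B.1(a) and Cauchy–Schwarz, this hop contributes
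$$\frac1m\cdot\frac1{\tau R}\cdot O\Big(\frac1m+R^{2-2d}\Big).$$
By (8) and $R\le\tau\sqrt m$, these contributions are also $o(R^{-2d})$. Thus $\mathbb DY=(1+o(1))\gamma$, as required.

### B.4 Route to Dead-drop

Suppose instead that $\eta_2>\eta_3$. Together with $\eta_2>\Lambda\eta_1$, this gives $\sqrt m\,\lambda<g^{d/2}<m/\Lambda$. With $\beta=\lambda\sqrt{2\alpha}$, we have
$$R^d=o(m),\qquad\beta=o(\sqrt m),\qquad\beta=o(R^2). \tag{9}$$

Let $\zeta_x=\min\{B_x,\lceil\alpha\lambda\rceil\}$ on output chains, and let $\zeta$ vanish elsewhere. Then $\|\zeta\|\le\beta\sqrt m$. Let $\zeta'$ be the same vector computed from the observed counts.

For idle users, $\zeta'=\zeta$. For a conversation at $x$, coordinate $x$ increases by $\omega_x=\mathbf 1\{B_x<\lceil\alpha\lambda\rceil\}$. Markov's inequality gives $\Pr[\omega_x=0]\le1/\alpha$. Put
$$Y=\frac c\beta\operatorname{Re}\big(\iota^{-d}(G'\zeta')_i\big),\qquad\gamma=\frac c{\beta R^d}=\frac{c\,\eta_2}{\alpha^d\sqrt{2\alpha}} .$$
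For small $c=c(d)$, Lemma B.1(a) gives $\|Y\|_{L^2}\le1/2$ in both cases, and $\gamma\le1/2$. The second-moment bounds follow. For the mean,
$$\mathbb D(G'\zeta')_i=\mathbb E_{\rm talk}\big[\omega_xG'_{ix}\big]+\mathbb D(G'\zeta)_i . \tag{10}$$

**First term of (10).** Replacing $G'$ by $\tilde G$ costs $O(1/m)$. Walks with at least two blocks also total $O(1/m)$. Walks with one block, other than the direct walk, total $O(R^{-d}m^{-1/2}+R^{-d-1})$. By (9) and Lemma B.1(b), the term equals $(\iota/R)^d(1+o(1))$.

**Second term of (10).** We show that it is $o(R^{-d})$. As in §B.3, replacing $G'$ by $\tilde G$ costs
$$O\Big(\frac{\beta\sqrt m}{Rm^2}\Big)+\frac1{mR}\,O\big(\beta\,(m^{-1/2}+R^{1-d})\big),$$
which is $o(R^{-d})$ by (9). Now consider the open walks that use both last edges.

- Those with at least two blocks total $O(\beta/(mR^2))$.
- Those with one block occur only in a conversation and have $n\ge d+1$. Lengths $n\ge d+2$ total $O(\beta R^{-d-2})$.
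- Those with one block, length $d+1$ and a jump total $O(\beta R^{-d-1}m^{-1/2})$, by Cauchy–Schwarz.

Each of these is $o(R^{-d})$ by (9).

One open walk remains. It follows Alice's route to $x$ and then steps back to $w=w_{d-1}$. Its value is $R^{-d-1}F\,\chi(X(w,x))\,(G\zeta)_w$, where $|F|\le1$ and $F$ depends only on Alice's route.

The vector $G\zeta$ lies in the range of $\Pi$, so $(G\zeta)_w$ averages to zero over $w$. We may therefore replace $\chi$ by $\chi-1$ without changing the expectation. By (7) and Cauchy–Schwarz, its modulus is at most
$$R^{-d-1}\beta\sqrt{\lambda/(m\tau)}\le R^{-d}\beta/\sqrt m=o(R^{-d}).$$
Hence $\mathbb DY=(1+o(1))\gamma$. This completes the proof of Theorem 4.4. □

### B.5 Conversation over Multiple Rounds

We prove part 3 of Theorem 4.1. Take an $(\epsilon,\delta)$-private scheme of finite cost $N$. Apply Theorem 4.4 with $\lambda=1+8N/m$ and $\kappa=10^{-4}$.

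Call a round *light* if it has at most $m\lambda$ noise messages. With only two users, the view reveals which rounds are light. By Markov's inequality, the expected number of other rounds is at most $k/8$. The number $n$ of light rounds therefore satisfies $\mathbb En\ge7k/8$ and $\Pr[n\ge k/2]\ge3/4$.

Choose independent uniform signs $\sigma_t$ and input chains $i_t,j_t$ for $1\le t\le k$. In input $D^+$, Alice and Bob talk in round $t$ exactly when $\sigma_t=1$. In input $D^-$, they talk exactly when $\sigma_t=-1$. These inputs are adjacent for every choice. Thus the joint laws $\mu_+$ and $\mu_-$ of the choices and views satisfy the privacy inequality in both directions. Define
$$S=\sum_{t\text{ light}}\sigma_t\,(Y_t-\gamma/2).$$

Condition on all the noise. Under $\mu_+$ the summands are independent. By Theorem 4.4, each has mean in $[\gamma/4,\gamma]$ and variance at most $1+\kappa\gamma^2$. Negating all signs shows that the conditional law of $S$ under $\mu_-$ is that of $-S$ under $\mu_+$.

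**A first bound on $\gamma$.** Suppose $k\gamma^2\ge10^4$. Given noise with $n\ge k/2$, Chebyshev's inequality bounds the $\mu_+$-probability of $S\le0$ by $32(1/(k\gamma^2)+\kappa)\le0.0064$. The event $\{n\ge k/2,\ S>0\}$ then has probability above $0.74$ under $\mu_+$ and at most $0.0064$ under $\mu_-$. This contradicts privacy, since $0.0064\,e^3+1/2<0.63$. Hence $k\gamma^2<10^4$, and
$$\mathbb E_\pm S^2\le2k+k^2\gamma^2\le Ck .$$

**Dependence on $\epsilon$ and $\delta$.** Let $\varrho=(\mu_+-e^\epsilon\mu_-)_++(\mu_--e^\epsilon\mu_+)_+$. This measure has mass at most $2\delta$ and is at most $\mu_++\mu_-$. Pointwise,
$$|\mu_+-\mu_-|\le\tanh(\epsilon/2)\,(\mu_++\mu_-)+\varrho .$$
Multiplying by $|S|$ and applying Cauchy–Schwarz gives
$$\frac{7\gamma k}{16}\le\mathbb E_+S-\mathbb E_-S\le C\big(\epsilon+\sqrt\delta\big)\sqrt k .$$

Put $K=k/(\epsilon^2+\delta)\ge1/10$. We have shown $\eta(\lambda)=O(1/\sqrt K)$. Lemma 4.2(b) and the scaling of $\Phi_d$ in $K$ yield
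$$\Phi_d(m,K)=O(m\lambda)=O(m+N).$$

If $N\ge m$, this is the claim. If $N<m$, then $\Phi_d(m,K)=O(m)$. The last term of $\Phi_d$ forces $mK=O(1)$, so $m$, $K$ and $\Phi_d(m,K)$ are all $O(1)$. It now suffices to show $N\ge1/2$.

Some round has expected noise at most $N$, and so has no noise with probability at least $1-N$. Consider the event that this round shows exactly two messages and one double. Its probability is at least $1-N$ if Alice and Bob talk, and zero if they are idle. Thus $N\ge1-\delta\ge1/2$. □
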